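# Exact and Reflected Polyak Step Sizes for the Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Polyak step size ALR-HB of Wang, Johansson and Zhang is derived in two moves. One chooses the heavy-ball step that minimizes the next distance to the solution, and then replaces an unknown inner product by a lower bound. We ask what the second move costs. On quadratics, it is the difference between optimal convergence and divergence. With the exact inner product and any fixed momentum $\beta\in[0,1)$, the method attains the rate of the best constant step size for that $\beta$. With any fixed proper fraction of the inner product, it can diverge exponentially when $\beta$ is close to one. The construction also disproves the accelerated rate claimed for truncated ALR-HB. We then give a reflected step size that uses the same information as ALR-HB. For every $\beta$, it converges on all smooth convex functions, matches the optimally tuned rate on quadratics without overshoot, and attains that rate asymptotically at any nondegenerate minimizer.

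## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is convex and differentiable, has a minimizer $x^*$, and has a known optimal value $f^*$. The heavy-ball method (Polyak, 1964) is

$$x_{k+1}=x_k-\eta_k g_k+\beta v_k,\qquad g_k=\nabla f(x_k),\quad v_k=x_k-x_{k-1}, \tag{2}$$

with momentum $\beta\in[0,1)$. Unless stated otherwise it starts at rest, $x_0=x_1$. We write $\Delta_k=f(x_k)-f^*$ and $r_k=\|x_k-x^*\|$.

Consider a quadratic with extreme eigenvalues $\mu,L$ and condition number $\kappa=L/\mu$. The parameters

$$\beta^*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \eta^*=\frac4{(\sqrt L+\sqrt\mu)^2}$$

give the optimal linear rate $\sqrt{\beta^*}$. This tuning is fragile. The error can first grow by a factor of order $\sqrt\kappa$ (Danilova et al., 2018), and on non-quadratic strongly convex functions the method can cycle (Lessard et al., 2016). Wang, Johansson and Zhang (2023) proposed to keep $\beta$ fixed and to set $\eta_k$ by a generalization of the Polyak step size, called ALR-HB.

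### 1.1 Motivation

The ideal step in their framework involves $\langle g_k,x_k-x^*\rangle$. ALR-HB replaces this quantity by the lower bound $\Delta_k$, and the framework allows any other lower bound. Without momentum such a replacement is harmless, because a shortened step still approaches $x^*$.

With momentum this argument is no longer available. On a quadratic, however, $\langle g_k,x_k-x^*\rangle=2\Delta_k$, so the ideal step is computable and the two can be compared. How fast is the ideal step? What is lost by the lower bound? Can the loss be recovered without giving up convergence on general convex functions?

### 1.2 Contribution

**The cost of the lower bound.**

(i) On quadratics, the exact step attains the rate of the best constant step size, for every $\beta\in[0,1)$ (Theorem 4.3). This extends Kantorovich's rate for steepest descent to every fixed momentum (Corollary 4.4).

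(ii) Every fixed proper fraction of the inner product leads to divergence on a planar quadratic when $\beta$ is close to one. For ALR-HB, any $\beta>3/4$ suffices. Its variant (v2) and the truncated variant also diverge, even at $\beta=\beta^*$ (Theorem 4.5).

**A step size that is both safe and optimally tuned.**

(i) Rescaling ALR-HB is not a remedy, since all the remaining scalings cycle on a smooth strongly convex function (Proposition 4.6).

(ii) A reflected step size converges on all smooth convex functions for every $\beta$, and linearly under strong convexity (Theorem 4.7).

(iii) The same step size attains the best constant-step rate on quadratics, with a monotone error. It attains this rate asymptotically whenever $\nabla^2f(x^*)\succ0$ (Theorems 4.3 and 4.8).

## 2 Adaptive Step Sizes

We set $\eta_k=0$ whenever $g_k=0$, and write $[t]_+=\max\{t,0\}$.

### 2.1 The Exact Step and ALR-HB

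Minimizing $\|x_{k+1}-x^*\|$ over $\eta_k$ gives the *exact step*

$$\eta_k=\frac{\langle g_k,x_k-x^*\rangle+\beta\langle g_k,v_k\rangle}{\|g_k\|^2}. \tag{3}$$

It is characterized by $\langle g_k,x_{k+1}-x^*\rangle=0$. For $c>0$, let ALR-HB$_c$ denote (2) with

$$\eta_k=\frac{\Delta_k/c+\beta\langle g_k,v_k\rangle}{\|g_k\|^2}. \tag{4}$$

This is the stochastic rule ALR-SHB of Wang et al. with full batches and no cap on the step. Their deterministic methods are the following.

- **ALR-HB** is (4) with $c=1$.
- **ALR-HB(v2)** adds $1/(2L)$ to that step.
- **Truncated ALR-HB(v2)** takes the (v2) step if $\Delta_k+\langle g_k,v_k\rangle\ge0$, and the step $(2-\beta)/(2L)$ otherwise.

On a quadratic, (4) uses the fraction $1/(2c)$ of the inner product in (3). Thus $c=1/2$ is the exact step. It is also the value that Wang et al. use for ALR-SHB in their CIFAR experiments.

### 2.2 The Reflected Step

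We change the target and minimize

$$\|(x_{k+1}-x^*)-\beta(x_{k-1}-x^*)\| \tag{5}$$

over $\eta_k\ge0$. The vector in (5) equals $(1-\beta)(x_k-x^*)+2\beta v_k-\eta_kg_k$. On a quadratic the minimizer is therefore

$$\eta_k=\frac{2\,[(1-\beta)\Delta_k+\beta\langle g_k,v_k\rangle]_+}{\|g_k\|^2}. \tag{6}$$

We use (6) on all functions and call the resulting method *reflected heavy-ball* (RHB).

To explain the name, put $z_k=x_k+\frac{\beta}{1-\beta}v_k$. Then RHB reads

$$z_{k+1}=z_k-\frac{2[\Delta_k+\langle g_k,z_k-x_k\rangle]_+}{\|g_k\|^2}\,g_k,\qquad x_{k+1}=\beta x_k+(1-\beta)z_{k+1}. \tag{7}$$

The half-space $\{z:\Delta_k+\langle g_k,z-x_k\rangle\le0\}$ contains $x^*$. If $z_k$ lies outside it, $z_k$ is reflected in its boundary. Hence $z_k$ never moves away from $x^*$, even where $2\Delta_k$ overestimates the inner product.

### 2.3 Justification

Both rules can find the optimal constant step without being told $\mu$ or $L$.

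**Example 1.** *Let $f(x)=\frac12\langle x,\operatorname{diag}(\mu,L)x\rangle$ with $0<\mu<L$, and let $x_1=(\sqrt L,\sqrt\mu)$. The exact step is $2/(L+\mu)$ for $k=1$. At every later iterate with $g_k\neq0$ it is $2(1+\beta)/(L+\mu)$, which equals $\eta^*$ when $\beta=\beta^*$. RHB started from $(x_1,x_2)$ produces the same iterates.*

*Proof.* Let $\sigma=(\kappa-1)/(\kappa+1)$, and define $\pi_0=1$, $\pi_1=\sigma$ and $\pi_{k+1}=(1+\beta)\sigma\pi_k-\beta\pi_{k-1}$. The stated steps give $x_{k+1}=\pi_k(\sqrt L,(-1)^k\sqrt\mu)$. So $\langle g_k,x_{k+1}\rangle=0$ for $k\ge1$, and $\langle g_k,x_{k+1}-\beta x_{k-1}\rangle=0$ for $k\ge2$. These are the optimality conditions for (3) and (5). ∎

## 3 Related Work

**Polyak step sizes with fixed or scheduled momentum.** Schaipp et al. (2024), Oikonomou and Loizou (2024) and Zhang et al. (2026) prove convergence of such methods. The closest to RHB is the IAM method of Gower et al. (2025), which projects $z_k$ onto the half-space above. The step (6) is exactly twice theirs with a constant averaging weight. Reflection in place of projection goes back to Motzkin and Schoenberg (1954), and for $\beta=0$ the step (6) is Variant I of Barré et al. (2020).

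To our knowledge, none of these works attains the tuned heavy-ball rate with a fixed $\beta>0$. Wang et al. (2023, Appendix B.3) claim the factor $1-\frac{4-\sqrt{15}}{2(\sqrt\kappa+1)}$ for truncated ALR-HB(v2) on quadratics. Theorem 4.5 shows that this claim is false.

**Adaptive momentum.** Goujaud et al. (2024) adapt both the step and the momentum using $f^*$. Their method is instance-optimal on quadratics, so it is at least as fast as ours there. They report that it does not seem to work well on other functions, and leave that case open. They also suggest the parametrization $(1+\beta)\,2\Delta_k/\|g_k\|^2$, to which (3) reduces on quadratics for $k\ge2$. The accelerated methods of Barré et al. (2020) require $L$. Bundle-level methods (Lan, 2015) accelerate globally without $L$, but are not of the form (2).

**Global convergence with a fast local rate.** No constant tuning of (2) accelerates on all smooth strongly convex functions (Goujaud et al., 2025). The best worst-case rate is $1-(8+o(1))/\kappa$ (Hernanz, 2026). The C2M method of Van Scoy and Lessard (2025) converges globally with asymptotic rate about $1-\sqrt{2/\kappa}$, compared with $\sqrt{\beta^*}\approx1-2/\sqrt\kappa$. One can also run gradient descent first and then switch to tuned heavy-ball (Liu et al., 2026). RHB obtains the tuned rate from a single formula, for each $\beta$, with no switch and no curvature constant in the step size.

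## 4 Preliminaries and Convergence Analysis

A *quadratic* means $f(x)=f^*+\frac12\langle x-x^*,A(x-x^*)\rangle$, where $A$ is symmetric with extreme eigenvalues $0<\mu\le L$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. From now on we translate so that $x^*=0$. The proofs are in Appendix A.

**The benchmark.** Define

$$h=\frac{2(1+\beta)}{L+\mu},\qquad a=\frac{1+\beta}{2}\cdot\frac{\kappa-1}{\kappa+1},\qquad 
\rho(\beta,\kappa)=\begin{cases}a+\sqrt{a^2-\beta},&a^2\ge\beta,\\ \sqrt\beta,&a^2<\beta.\end{cases} \tag{8}$$

With a constant step $\eta$, the eigenvalue $\lambda$ has characteristic polynomial $t^2-(1+\beta-\eta\lambda)t+\beta$. Its largest root modulus is nondecreasing in $|1+\beta-\eta\lambda|$. The maximum of the latter over $\lambda\in\{\mu,L\}$ is smallest at $\eta=h$, where it equals $2a$. Hence $\rho(\beta,\kappa)$ is *the best rate of any constant step size with momentum $\beta$*. It satisfies $\sqrt\beta\le\rho<1$ and

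$$\rho(0,\kappa)=\frac{\kappa-1}{\kappa+1},\qquad \rho(\beta^*,\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

### 4.1 The Exact and Reflected Steps on Quadratics

For a symmetric matrix $A$ with extreme eigenvalues $0<\mu\le L$, put

$$E_k=\langle v_k,x_k-\beta x_{k-1}\rangle,\quad C_k=\langle Ax_{k-1},x_k\rangle,\quad Q_k=E_k+hC_k,\quad e_k=x_{k+1}-\beta x_{k-1}.$$

The next two lemmas hold for any objective and any step sizes in (2).

**Lemma 4.1.** *We have $E_{k+1}=\beta E_k-\eta_k\langle g_k,e_k\rangle$ and $C_{k+1}=\beta C_k+\langle Ax_k,e_k\rangle$.*

On a quadratic it follows that

$$Q_{k+1}-\beta Q_k=(h-\eta_k)\langle g_k,e_k\rangle.$$

For the constant step $h$ the first factor vanishes. This is the classical Cassini identity for a three-term recurrence; see Orvieto (2023) for a related conserved energy. Our observation is that an adaptive step can make the *second* factor vanish. The trajectory then obeys the conservation law of the best constant step without knowing that step. This is the reason for the target (5).

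The law alone determines the rate.

**Lemma 4.2.** *We have $r_{k+1}\le\rho(\beta,\kappa)\,r_k+\sqrt{[Q_{k+1}]_+}$.*

**Theorem 4.3.** *Let $f$ be a quadratic, $\beta\in[0,1)$ and $\rho=\rho(\beta,\kappa)$. For all $k\ge1$:*

*(i) The exact step, that is ALR-HB$_{1/2}$, satisfies $r_{k+1}\le(1+k)\rho^kr_1$.*

*(ii) RHB satisfies $r_{k+1}\le(1+k\sqrt{hL})\rho^kr_1\le(1+2k)\rho^kr_1$. Moreover,*

$$r_{k+1}^2=r_k^2-\frac{1+\beta}{1-\beta}\|x_{k+1}-x_k\|^2 .$$

The rate $\rho$ is attained in Example 1. Indeed, $\sigma$ is not a root of $t^2-2at+\beta$ when $\beta>0$, and $\pi_k=\sigma^k$ when $\beta=0$. In both cases $\limsup|\pi_k|^{1/k}=\rho$.

At $\beta=\beta^*$, the first bound in (ii) is $(1+k(1+\rho))\rho^kr_1$. This is exactly the error of heavy-ball with $(\beta^*,\eta^*)$ started along the top eigenvector. So RHB is never worse than the worst case of Polyak's tuning, at any iteration, and it has no initial peak.

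**Corollary 4.4.** *On a quadratic, let $\eta_k\in\mathbb R$ in (2) minimize $f(x_{k+1})$. Then $\Delta_{k+1}\le(1+k)^2\rho(\beta,\kappa)^{2k}\Delta_1$ for every $\beta\in[0,1)$.*

For $\beta=0$ this is the rate of Kantorovich (1948).

### 4.2 Divergence of ALR-HB

**Theorem 4.5.** *Let $\beta=\beta(\kappa)\in[0,1)$ tend to $\bar\beta$ as $\kappa\to\infty$. Consider one of the following:*

*(i) ALR-HB$_c$ with $c>1/2$, $\bar\beta>1-\frac1{4c}$ and $d=2$;*

*(ii) ALR-HB(v2) with $\bar\beta>3/4$ and $d=3$;*

*(iii) truncated ALR-HB(v2) with $\bar\beta=1$ and $d=3$.*

*There are $n\in\mathbb N$ and $\Lambda>1$ with the following property. For every sufficiently large $\kappa$, there are a quadratic on $\mathbb R^d$ with condition number $\kappa$ and a start at rest such that*

$$r_{1+jn}\ge\tfrac12\Lambda^jr_1>0\qquad\text{for all }j\ge0.$$

All three cases include $\beta=\beta^*$, and (i) and (ii) include fixed momenta. Case (iii) contradicts the theorem in Appendix B.3 of Wang et al. Their proof passes from inequalities $\|y_{k+1}\|\le\|Dy_k\|$ to $\|y_{k+1}\|\le\|D^ky_1\|$, which does not follow.

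The mechanism is as follows. When the stiff coordinate nearly vanishes, the method takes one long step along the flat coordinate. That step excites the stiff coordinate, so the next steps are short. Meanwhile momentum carries the flat coordinate through the minimizer and farther out than it began.

The starting points are specially chosen, so the theorem does not conflict with the good behavior seen in experiments. It also does not cover capped steps.

The remaining values of $c$ fail outside the quadratic class.

**Proposition 4.6.** *For all $0<c\le1/2$ and $0<\beta<1$, there are a smooth strongly convex function on $\mathbb R^2$ and a start at rest from which ALR-HB$_c$ enters a cycle of period three. All its step sizes are positive.*

### 4.3 RHB Beyond Quadratics

**Theorem 4.7.** *Let $f$ be convex and $L$-smooth, and let $\beta\in[0,1)$. RHB satisfies $r_k\le r_1$ for all $k$, and*

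$$\sum_{k\ge1}\Delta_k\le\frac L2r_1^2+\frac\beta{1-\beta}\Delta_1. \tag{9}$$

*If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, then*

$$\Delta_{k+1}\le\frac{Lr_1^2}{2(1-\beta)}\,2^{-\lfloor k/m\rfloor},\qquad m=\Big\lceil2\kappa+\frac{10\beta\sqrt\kappa}{1-\beta}\Big\rceil .$$

For $\beta\le\beta^*$ we have $\beta/(1-\beta)\le\sqrt\kappa/4$, so $m\le\lceil9\kappa/2\rceil$. Thus even at Polyak's momentum, the global rate has the same order as that of gradient descent. Near the solution, RHB recovers the tuned rate by itself.

**Theorem 4.8.** *Let $f$ be convex and $L$-smooth. Suppose that $f$ is twice differentiable at $x^*$, and that $\nabla^2f(x^*)\succ0$ has condition number $\kappa_*$. For every $\beta\in[0,1)$ and every starting point, RHB satisfies*

$$\limsup_{k\to\infty}r_k^{1/k}\le\rho(\beta,\kappa_*).$$

The bound (9) also extends to the stochastic setting under interpolation.

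**Corollary 4.9.** *Let $f=\mathbb E f(\cdot;\xi)$, where the functions $f(\cdot;\xi)$ are convex, $L$-smooth and all minimized at $x^*$. Run RHB using at step $k$ the value, gradient and optimal value of an independent mini-batch average $f_{S_k}$. Then (9) holds in expectation for every $\beta\in[0,1)$.*

## 5 Conclusion

On quadratics, the distance-minimizing principle behind ALR-HB tunes the heavy-ball step optimally for every momentum. The conservative lower bound is what makes the method diverge. Reflection keeps the optimal rate and adds convergence on all smooth convex functions.

RHB needs $f^*$, and its best rate needs $\beta$ to be matched to the local condition number. We do not claim an accelerated non-asymptotic rate on all smooth strongly convex functions. It remains open whether ALR-HB converges on quadratics from almost every starting point.

## A Proofs of Section 4

Throughout, $x^*=0$ and

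$$\delta=1-\beta,\qquad N_k=\delta\Delta_k+\beta\langle g_k,v_k\rangle,\qquad \chi_k=\langle g_k,x_k\rangle-2\Delta_k.$$

RHB has $\eta_k\|g_k\|^2=2[N_k]_+$. Since $e_k=\delta x_k+2\beta v_k-\eta_kg_k$, we get $\langle g_k,e_k\rangle=\delta\chi_k+2N_k-2[N_k]_+$. Hence, for RHB,

$$\langle g_k,e_k\rangle\le\delta\chi_k,\qquad \eta_k\langle g_k,e_k\rangle=\delta\eta_k\chi_k. \tag{10}$$

### A.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** Let $w_k=x_k-\beta x_{k-1}$. By (2), $w_{k+1}=w_k-\eta_kg_k$ and $v_{k+1}=\beta v_k-\eta_kg_k$. Therefore

$$E_{k+1}=\langle v_{k+1},w_k\rangle-\eta_k\langle g_k,v_{k+1}\rangle=\beta E_k-\eta_k\langle g_k,w_k+v_{k+1}\rangle,$$

and $w_k+v_{k+1}=e_k$. The second identity follows from $C_k=\langle Ax_k,x_{k-1}\rangle$. ∎

**Proof of Lemma 4.2.** The matrix $(1+\beta)I-hA$ has norm $2a$, so

$$Q_{k+1}=r_{k+1}^2+\beta r_k^2-\langle((1+\beta)I-hA)x_k,x_{k+1}\rangle\ge(r_{k+1}-ar_k)^2-(a^2-\beta)r_k^2 .$$

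Thus $r_{k+1}\le(a+\sqrt{[a^2-\beta]_+})\,r_k+\sqrt{[Q_{k+1}]_+}$. The coefficient of $r_k$ is at most $\rho$. ∎

**Proof of Theorem 4.3.** Suppose that $Q_{k+1}\le B^2\beta^kr_1^2$ for all $k\ge1$. Lemma 4.2 and $\sqrt\beta\le\rho$ give $r_{k+1}\le\rho r_k+B\rho^kr_1$. By induction, $r_{k+1}\le(1+kB)\rho^kr_1$. It remains to find $B$ in each case. Recall that $g_k=Ax_k$.

(i) The exact step gives $C_{k+1}=0$ for all $k\ge1$. For $k\ge2$, Lemma 4.1 then gives $\langle g_k,e_k\rangle=0$, and hence $E_{k+1}=\beta E_k$. The first step is an orthogonal projection, so $v_2\perp x_2$ and $\|v_2\|\le r_1$. Therefore

$$E_2=\langle v_2,\delta x_2+\beta v_2\rangle=\beta\|v_2\|^2\le\beta r_1^2 ,$$

and we may take $B=1$.

(ii) Here $\chi_k=0$. Lemma 4.1 and (10) give $E_{k+1}=\beta E_k$ and $C_{k+1}\le\beta C_k$. At rest, $E_1=0$ and $C_1\le Lr_1^2$. So we may take $B=\sqrt{hL}\le2$. Finally,

$$0=2E_{k+1}=(1+\beta)\|v_{k+1}\|^2+\delta(r_{k+1}^2-r_k^2).\qquad∎$$

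**Proof of Corollary 4.4.** The vectors $\hat x_k=A^{1/2}x_k$ satisfy $\hat x_{k+1}=\hat x_k-\eta_kA\hat x_k+\beta(\hat x_k-\hat x_{k-1})$. The step $\eta_k$ minimizes $\|\hat x_{k+1}\|^2=2\Delta_{k+1}$, so Theorem 4.3(i) applies to them. ∎

### A.2 Proofs for Section 4.2

**Proof of Theorem 4.5.** In case (i) take $A=\operatorname{diag}(1,\varepsilon^{-1})$. In cases (ii) and (iii) take $A=\operatorname{diag}(1,\varepsilon^{-1},\varepsilon^{-2})$ and $c=1$, and start with third coordinate zero; it then stays zero. In each case $\varepsilon\to0$ as $\kappa\to\infty$. We shift the index so that the start is $x_{-1}=x_0$. Steps 1–3 prove (i) and (ii), and Step 4 proves (iii).

*Step 1: two limiting regimes.* Write the first two coordinates of an iterate as $(u,\sqrt\varepsilon\,y)$. A *state* $(u_-,y_-,u,y)$ lists two consecutive iterates. Put $\tau=1-\frac1{2c}\in(0,1)$ and

$$\tilde u=u+\beta(u-u_-),\quad\tilde y=y+\beta(y-y_-),\quad b=u(\tilde u-\tau u),\quad M=b+y(\tilde y-\tau y).$$

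Then $M$ is the numerator in (4), and $\|g\|^2=u^2+y^2/\varepsilon$. One iteration is

$$u_+=\tilde u-\eta u,\qquad y_+=\tilde y-\frac{\eta y}{\varepsilon},\qquad \eta=\frac{\varepsilon M}{\varepsilon u^2+y^2}+\theta\varepsilon^2,$$

with $\theta=0$ in (i) and $\theta=1/2$ in (ii). This map commutes with multiplication of the state by any nonzero scalar.

Let $\varepsilon\to0$, with $\beta$ replaced by $\bar\beta$ in the limits. Uniformly on compact sets of states with $y\ne0$,

$$u_+\to\tilde u,\qquad y_+\to\tau y-b/y. \tag{11}$$

If instead $y=\varepsilon w$, then uniformly on compact sets of $(u_-,y_-,u,w)$ with $u\ne0$,

$$u_+\to\tau u,\qquad y_+\to-\bar\beta y_--wb/u^2. \tag{12}$$

*Step 2: a family of limit orbits.* Iterate the limit map (11) from $(u_0,y_0,u_1,y_1)=(1,0,\tau,s)$. This gives

$$u_k=1-(1-\tau)\sum_{i=0}^{k-1}\bar\beta^i,\qquad y_{k+1}=\phi_k(y_k):=\tau y_k-\frac{b_k}{y_k},\qquad b_k=u_k(u_{k+1}-\tau u_k).$$

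We claim that there are $n$ and a compact interval $J$ with the following property.

> (★) We have $|u_n|>1$ and $b_n>0$. For $s\in J$, the numbers $y_1,\dots,y_{n-1}$ are nonzero. At the two ends of $J$, the number $y_n$ has strictly opposite signs.

The hypothesis says that $1-\bar\beta<(1-\tau)/2$. Hence $u_k$ decreases and eventually falls below $-1$. Fix $k_0$ with $u_{k_0}<-1$. For $k\ge k_0$ we have $b_k\ge(1-\tau)u_k^2\ge1-\tau$. So $\phi_k$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, with $\phi_k(y)<\tau y$.

For $n>k_0$, set $\bar y_n=0$ and $\bar y_k=\phi_k^{-1}(\bar y_{k+1})>0$ for $k_0\le k<n$. Then

$$\bar y_{k_0}\ge\tau^{-(n-1-k_0)}\sqrt{1-\tau}\to\infty\qquad(n\to\infty).$$

Each of the finitely many maps $\phi_1,\dots,\phi_{k_0-1}$ is strictly increasing and unbounded on some open positive half-line. For large $n$, the backward orbit therefore continues inside these half-lines to a value $\bar y_1$. Near $s=\bar y_1$, the numbers $y_1,\dots,y_{n-1}$ are positive and $y_n$ is strictly increasing in $s$. A small interval $J$ around $\bar y_1$ satisfies (★).

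*Step 3: nested intervals.* Fix $\Lambda\in(1,|u_n|)$. For $\zeta>0$, call a continuous path of states $(u_0,y_0,u_1,y_1)$, defined on a compact interval, an *arc* if along it

$$u_0\ne0,\qquad|y_0/u_0|\le\zeta,\qquad|u_1/u_0-\tau|\le\zeta,$$

and the range of $y_1/u_0$ is exactly $J$. We show the following for a suitable $\zeta$ and all small $\varepsilon$: every arc has a subpath whose image after $n$ iterations is an arc, with $|u_n|\ge\Lambda|u_0|$. We use the fact that a continuous real function on a compact interval, whose range contains a compact interval $I$, maps some compact subinterval exactly onto $I$.

Rescale so that $u_0=1$. By (★) and (11), if $\zeta$ and $\varepsilon$ are small, the iterates up to time $n$ are continuous along the arc and uniformly close to the limit orbit with $s=y_1$. Fix such a $\zeta$. With constants independent of the arc and of small $\varepsilon$:

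- the iterates up to time $n$ are bounded, and $|u_n|\ge\Lambda$;
- the value of $b$ at time $n$ is at least $b_n/2$;
- the range of $y_n$ contains an interval $[-\gamma,\gamma]$ with $\gamma>0$.

By the first two facts we can fix $W$ so large that $(-\bar\beta y_{n-1}-wb/u_n^2)/u_n$ lies on opposite sides of $J$ for $w=W$ and $w=-W$, always at distance at least one from $J$.

For $\varepsilon W\le\gamma$, restrict to a subpath on which $y_n$ has range $[-\varepsilon W,\varepsilon W]$. There (12) applies. For small $\varepsilon$ it gives $|y_n/u_n|\le\zeta$ and $|u_{n+1}/u_n-\tau|\le\zeta$, and shows that the range of $y_{n+1}/u_n$ contains $J$. One more restriction yields the required arc.

Now start at rest from $(u_0,y_0)=(1,\varepsilon w)$. By (12), $u_1\to\tau$ and $y_1\to-(1-\tau)w$, uniformly for bounded $w$. So for small $\varepsilon$, some interval of values of $w$, inside a fixed bounded set, gives an arc. Repeated restriction produces nested nonempty compact intervals of $w$. For $w$ in their intersection, $|u_{jn}|\ge\Lambda^j$ for all $j$. Since $\|x_0\|^2=1+\varepsilon^3w^2\le4$ for small $\varepsilon$, cases (i) and (ii) follow.

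*Step 4: truncation.* Here $\bar\beta=1$ and $\tau=1/2$. The test quantity $\bar M=\Delta+\langle g,v\rangle$ equals $M$ evaluated at $\beta=1$. Where $\bar M>0$, the limits (11) and (12) are unchanged. Where $\bar M<0$, the step is $O(\varepsilon^2)$, so $(u_+,y_+)\to(\tilde u,\tilde y)$.

Along the limit orbit from $(1,0,\frac12,s)$ we therefore have

$$u_k=1-\frac k2,\qquad b_k=\frac{k(k-2)}8,\qquad\bar M_k=b_k+y_k\Big(\frac32y_k-y_{k-1}\Big).$$

For $s\in J=[1,2]$ this gives:

| $k$ | $y_k$ | $\bar M_k$ |
|---|---|---|
| 1 | $s>0$ | $\frac32s^2-\frac18>0$ |
| 2 | $\frac s2+\frac1{8s}>0$ | $y_2\big(\frac3{16s}-\frac s4\big)<0$ |
| 3 | $\frac1{4s}>0$ | $\frac14+\frac1{16s^2}>0$ |
| 4 | $\frac1{8s}-\frac{3s}2<0$ | $1+y_4(\frac32y_4-y_3)>0$ |

Then $y_5=y_4/2-1/y_4$ equals $\frac{7}{176}>0$ at $s=1$, and $\frac{16}{47}-\frac{47}{32}<0$ at $s=2$. Also $u_5=-3/2$ and $b_5=15/8$. So (★) holds with $n=5$.

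All signs in the table are strict, so nearby orbits take the same branches. Wherever Step 3 uses (12), $\bar M$ is close to $b$, which is positive and bounded away from zero, so the step is not truncated. Step 3 therefore applies unchanged and proves (iii). ∎

**Proof of Proposition 4.6.** We use a cycle on roots of unity, as in Goujaud et al. (2025). Rule (4) selects the unique step for which $\langle g_k,x_k-x_{k+1}\rangle=\Delta_k/c$.

Let $p_0,p_1,p_2$ be the cube roots of unity, indexed modulo 3, and put $G_j=(1+\beta)p_j-p_{j+1}-\beta p_{j-1}$. Then

$$\langle G_j,p_j\rangle=\tfrac32(1+\beta),\qquad\langle G_j,p_{j+1}\rangle=-\tfrac32,\qquad\langle G_j,p_{j-1}\rangle=-\tfrac32\beta.$$

Let $p=p_2-tG_0$, with $t>0$ so large that $\|p-p_0\|\ge4$. For $\lambda>0$, prescribe the following triples (point, gradient, value):

$$(0,0,0),\qquad\big(p_j,\;G_j,\;c(3+\tfrac32\beta)\big),\qquad\big(p,\;\lambda(p-p_0),\;c\lambda\|p-p_0\|^2\big).$$

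From rest at $p$, the method moves to $p_0$ with step $1/\lambda$, and then to $p_1$ with step $1+\beta t$. After that it cycles with step 1.

Each prescribed tangent plane lies strictly below the other four values:

- For the plane at $0$, the other values are positive.
- For the plane at $p_j$, the inner products above settle the points $p_{j\pm1}$. The inequality $c(3+\frac32\beta)<\frac32(1+\beta)$ settles the origin, and a large $\lambda$ settles $p$.
- The plane at $p$ takes the value $\lambda[(c-1)\|p-p_0\|^2+\langle p-p_0,x-p_0\rangle]$ at $x$. This is negative when $\|x-p_0\|\le\sqrt3$, which covers the other four points.

By Taylor et al. (2017, Theorem 4), finitely many triples $(x_i,g_i,f_i)$ are interpolated by an $L$-smooth $\mu$-strongly convex function, where $\mu<L$, if and only if for all $i,j$

$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac{\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu/L)}.$$

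For $i\neq j$ the left side is positive. The right side tends to zero as $\mu\to0$ and $L\to\infty$, so an interpolating function exists. ∎

### A.3 Proofs for Section 4.3

**Proof of Theorem 4.7.** Let $Z_k=\|z_k\|^2$ and $D_k=\langle g_k,x_k\rangle-\Delta_k$. Convexity and smoothness give $D_k\ge\|g_k\|^2/(2L)$ (Nesterov, 2004, Theorem 2.1.5). Convexity also gives $N_k\ge\Delta_k-\beta\Delta_{k-1}$.

We have $z_{k+1}=z_k-\eta_kg_k/\delta$, $\langle g_k,z_k\rangle=D_k+N_k/\delta$ and $\eta_k^2\|g_k\|^2=2\eta_kN_k$. Hence

$$Z_k-Z_{k+1}=\frac{2\eta_kD_k}\delta\ge\frac{2[N_k]_+}{L\delta}\ge\frac2{L\delta}(\Delta_k-\beta\Delta_{k-1}). \tag{13}$$

In particular $Z_k\le Z_1=r_1^2$, and (7) gives $r_k\le r_1$.

Define $V_k=Z_k+\frac{2\beta}{L\delta}\Delta_{k-1}$, a potential of the kind used by Ghadimi et al. (2015). By (13), $V_k-V_{k+1}\ge2\Delta_k/L$. Therefore

$$\sum_{j\ge k}\Delta_j\le\frac L2V_k, \tag{14}$$

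and $k=1$ gives (9).

Now let $f$ be $\mu$-strongly convex. Then $\Delta_j$ and $D_j$ are both at least $\mu r_j^2/2$. So (14) gives $\sum_{j\ge k}r_j^2\le\kappa V_k$. The geometric mean of the two lower bounds on $D_j$ gives $D_j\ge r_j\|g_j\|/(2\sqrt\kappa)$. By the equality in (13),

$$r_j\|z_{j+1}-z_j\|\le\sqrt\kappa\,(Z_j-Z_{j+1}).$$

Let $P_j=\langle x_j,z_j\rangle$. Taking the inner product of $x_{j+1}=\beta x_j+\delta z_{j+1}$ with $z_{j+1}$ gives

$$\delta Z_{j+1}\le P_{j+1}-\beta P_j+\beta\sqrt\kappa\,(Z_j-Z_{j+1}).$$

Since $P_{j+1}\le\beta P_{j+1}+\frac\delta2(r_{j+1}^2+Z_{j+1})$, it follows that

$$Z_{j+1}\le r_{j+1}^2+\frac{2\beta}\delta\Big(P_{j+1}-P_j+\sqrt\kappa\,(Z_j-Z_{j+1})\Big).$$

Sum over $j\ge k$, using $P_j\to0$ and $|P_k|\le r_k\sqrt{Z_k}\le\sqrt\kappa\,V_k$. This gives $\sum_{j>k}Z_j\le(\kappa+4\beta\sqrt\kappa/\delta)V_k$. Adding $\frac{2\beta}{L\delta}$ times (14), we obtain

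$$\sum_{j>k}V_j\le\Big(\kappa+\frac{5\beta\sqrt\kappa}\delta\Big)V_k\le\frac m2V_k.$$

The sequence $V_j$ is nonincreasing, so $V_{k+m}\le V_k/2$. The claim follows from $\Delta_{k+1}\le\frac L2V_{k+1}$ and $V_1\le r_1^2/\delta$. ∎

**Proof of Theorem 4.8.** The minimizer is unique because $f$ is convex and $\nabla^2f(0)\succ0$. By Theorem 4.7 the iterates are bounded and $\Delta_k\to0$, so $x_k\to0$.

Define $h$, $Q_k$ and $\rho=\rho(\beta,\kappa_*)$ from $A=\nabla^2f(0)$, and let $s_k=r_k+r_{k-1}$. Taylor's theorem gives

$$g_k=Ax_k+o(r_k),\qquad\chi_k=o(r_k^2).$$

In particular $r_k=O(\|g_k\|)$. Since $\Delta_k\le\|g_k\|r_k$, formula (6) gives $\eta_k\|g_k\|\le2s_k$. Hence $\eta_kr_k=O(s_k)$ and $\|e_k\|\le4s_k$. By Lemma 4.1 and (10),

$$Q_{k+1}-\beta Q_k\le\delta(h-\eta_k)\chi_k+h\langle Ax_k-g_k,e_k\rangle=o(s_k^2).$$

Let $q_k=\sqrt{[Q_k]_+}$ and fix $\alpha\in(0,1)$. For all large $k$, the last display and Lemma 4.2 give

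$$q_{k+1}\le\rho q_k+\tfrac12\alpha^3s_k,\qquad r_{k+1}\le\rho r_k+q_{k+1}.$$

So $U_k=q_k+\alpha r_k+\alpha^2r_{k-1}$ satisfies

$$U_{k+1}\le(1+\alpha)\rho q_k+(\alpha\rho+\alpha^2+\alpha^3)r_k+\alpha^3r_{k-1}\le(\rho+2\alpha)U_k.$$

Thus $\limsup r_k^{1/k}\le\rho+2\alpha$. Letting $\alpha\to0$ completes the proof. ∎

**Proof of Corollary 4.9.** Each $f_{S_k}$ is convex, $L$-smooth and minimized at $0$. So (13) holds along every sample path, with both gaps $\Delta_k$ and $\Delta_{k-1}$ measured by $f_{S_k}$. In particular the iterates are bounded. The batch $S_k$ is independent of $(x_{k-1},x_k)$, so taking expectations gives $\mathbb EV_k-\mathbb EV_{k+1}\ge\frac2L\mathbb E\Delta_k$. Summing over $k$ proves the claim. ∎
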